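# Online Coflow Slowdown near Unit Speed and Ruzsa–Szemerédi Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounding the slowdown of every coflow is a way to enforce fairness in a datacenter fabric. When all coflows are known, the feasibility of a slowdown target can be decided by linear programming. This paper studies how well the maximum slowdown can be controlled when coflows arrive online at a Big Switch with $M$ ingress and $M$ egress ports of equal capacity. Volumes are revealed on arrival, and the online scheduler runs at speed $1+\varepsilon$.

The competitive ratio is bounded from above and from below by the maximum number of large matchings in an ordered Ruzsa–Szemerédi graph. When the coflow time scales span a range $M^D$, for any fixed $D>1$, the exponent of $M$ in the optimal ratio tends exactly to the Ruzsa–Szemerédi exponent as $\varepsilon\to0$. The upper bound comes from a new deterministic scheduler, which weights each flow by the port prices it would have paid in hindsight. For range $M^2$, two consequences follow without any conjecture. No randomized scheduler has a polylogarithmic ratio at a fixed speed below $16/15$. At speed $1+e^{-C\sqrt{\log M}}$, with $C$ a large constant, the optimal ratio is $M^{1+o(1)}$.

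## I. Introduction

A coflow is the set of flows generated by one communication stage of a distributed job [2]. The stage ends when its last flow ends, and most schedulers minimize the average of these coflow completion times (CCT). A good average, however, promises nothing to an individual job.

De Pellegrini et al. [1] proposed to express fairness through the *slowdown*, the time a coflow spends in the fabric divided by the time it would need alone. Their framework has one control parameter, a bound $E$ on all slowdowns. They test the feasibility of $E$ by linear programming and schedule a known batch of coflows against that target.

*Online slowdown control.* A fabric does not know its future coflows. To offer slowdown as a service guarantee, an operator needs to know how close an online scheduler can come to the offline optimum $E^*$. Without spare capacity, no constant factor is possible even on one link [5]. It is therefore standard to give the online scheduler speed $1+\varepsilon$ [11].

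Two results suggest that this should suffice. On one link, speed $1+\varepsilon$ gives ratio $O(1/\varepsilon)$ for the maximum slowdown [6]. On a switch, it gives ratio $O(1/\varepsilon)$ for the maximum response time, where all flows tolerate the same delay [8]. The slowdown constraints of [1] combine both difficulties: each flow needs two ports at once, and different coflows tolerate very different delays.

*Main contributions.* This paper shows that the combined problem is controlled by an extremal quantity from graph theory. Let $\mathrm{ORS}(n,\gamma)$ be the maximum length of a sequence of matchings in $K_{n,n}$, each of size at least $\gamma n$, in which the vertices of a matching span no edge of an earlier one. Let $\Delta$ be a known bound on the ratio between the largest and smallest tolerated delay. The results hold for a Big Switch with equal port capacities and volumes known on arrival.

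1. If $0<\varepsilon\le 1/24$ and $\Delta\ge M/\varepsilon^2$, every randomized scheduler with speed $1+\varepsilon$ has ratio at least $\frac18\mathrm{ORS}(\lfloor M/3\rfloor,24\varepsilon)$ (Thm. 1).
2. For every $\varepsilon\in(0,1]$ and integer $K\ge1$, a deterministic scheduler with speed $1+\varepsilon$ has ratio at most $\gamma^{-1}\Delta^{1/K}\log^2(2M\Delta)\,\mathrm{ORS}(M,\gamma)$, where $\gamma=(\varepsilon/2K)^{O(1)}$ (Thm. 2).

For $\Delta=M^D$ with fixed $D>1$, the two bounds give the same exponent of $M$ as $\varepsilon\to0$ (Cor. 1). The numerical value of this exponent is a classical question in combinatorics and is not determined here. Known constructions already give the unconditional bounds of Cor. 2.

The second result is the main technical contribution. Its scheduler serves maximum-weight matchings and records their dual port prices. Each new flow receives a weight slightly above the price at which it could have been served in the recent past. If many flows stay unserved at these weights for a long time, they form an ordered Ruzsa–Szemerédi graph.

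Sec. II reviews earlier work, and Sec. III gives the model. Sec. IV states the results and proves the lower bound. Sec. V develops the scheduler, and Sec. VI concludes. Three proofs are deferred to the Appendix.

## II. Related works

For the weighted CCT, constant-factor approximations are known through priority orders [3] and iterated rounding [4]. The generalized slowdown used here is the one defined in [1], where the problem is treated offline.

On one machine, slowdown is also called stretch. Bender, Chakrabarti and Muthukrishnan [5] proved a lower bound polynomial in $\Delta$ at unit speed. Chekuri and Moseley [6] obtained ratio $O(1/\varepsilon)$ at speed $1+\varepsilon$.

The closest scheduling results concern the maximum response time on a switch, which corresponds to $\Delta=1$. This problem was studied by Jahanjou, Rajaraman and Stalfa [7]. Pa, Rajaraman and Stalfa [8] then obtained ratio $O(1/\varepsilon)$ at speed $1+\varepsilon$ for splittable flows. For total weighted flow time, Dinitz and Moseley [9] obtained a constant ratio at speed $2+\varepsilon$ under matching constraints. Chen, Im and Petety [10] reached speed $1+\varepsilon$ for constraints with a substitutes property, such as matroids.

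Ruzsa–Szemerédi graphs originate in [12]. Constructions with linear-size matchings are due to Fischer et al. [13] and to Goel, Kapralov and Khanna [14], who used them for streaming lower bounds. Behnezhad and Ghafari [15] introduced the ordered version to analyze dynamic matching. Assadi, Khanna and Kiss [16] then obtained, for fixed accuracy, update time $n^{o(1)}$ times the ordered extremal function at constant density. Pratt [17] showed that the ordered and ordinary versions have the same exponent.

Several ideas below have precedents:

- Showing that an algorithm's repeated failures form an ordered Ruzsa–Szemerédi graph is the method of [15], [16].
- The two-choice gadget of the lower bound is standard in online matching. Related gadgets give unit-speed lower bounds in [7], [9].
- The scheduler uses maximum-weight matchings [18] and multiplicative weights [19].
- Separating edges by the dual values of their endpoints resembles the graph unfolding of [20].

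The hindsight weights and the two-sided characterization of the competitive ratio appear to be new.

## III. Motivations

### A. System model

The Big Switch has a set $\mathcal L$ of $2M$ ports, of which $M$ are ingress and $M$ are egress. An instance is a finite set of coflows. Coflow $j$ has a release time $r_j\ge0$ and a finite set of flows. Flow $f$ has volume $v_f>0$ and uses one ingress and one egress port.

Time is continuous. A schedule of *speed* $B$ assigns nonnegative rates to released flows, with total rate at most $B$ on each port. The time at which the last flow of coflow $j$ finishes is $C_j$.

Let $\tau_j$ be the largest volume that coflow $j$ places on one port, which is its duration in isolation at unit speed. Given a weight $\phi_j>0$, the generalized slowdown of [1] is

$$E_j=\frac{C_j-r_j}{d_j},\qquad d_j=\frac{\tau_j}{\phi_j}.$$

The *plain* slowdown is the case $\phi_j=1$. A value $E$ is *feasible* if some unit-speed schedule has $E_j\le E$ for all $j$. The infimum of the feasible values is $E^*$.

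An online scheduler learns a coflow, with its volumes and weight, at its release time. It knows $M$ and a number $\Delta$ such that $1\le d_j\le\Delta$ for all $j$. It has *competitive ratio* $\rho$ if $\mathbb E[\max_jE_j]\le\rho E^*$ on every such instance. The best ratio at speed $B$ is denoted $\rho(M,\Delta,B)$. Every statement about this quantity holds whether or not randomization is allowed. Logarithms written $\log$ are binary.

**Table I. Key notation**

| Symbol | Meaning |
|---|---|
| $d_j\in[1,\Delta]$ | time scale of coflow $j$ |
| $E^*$ | optimal offline maximum slowdown |
| $K$, $L_k$ | number of classes, batch length of class $k$ |
| $T$, $Q$ | batches per epoch, epochs per frame |
| $y_f$ | weight of flow $f$ |
| $\alpha_\ell(t)$, $P(t)$ | price of port $\ell$, sum of all prices |
| $\mu$ | probability vector on the ports |

For a vector indexed by ports, a flow or edge subscript denotes the sum over its two ports. For example, $\mu_f=\mu_a+\mu_b$ if $f$ uses ports $a$ and $b$.

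### B. The cost of a wrong choice

*Example.* At time $0$, ingress $a$ receives two flows of large volume $h$, bound for egress ports $b_0$ and $b_1$. At time $h$, a stream of unit-volume coflows from another ingress starts to occupy a random one of these egress ports. An offline scheduler serves the flow for that port first.

An online scheduler with speed $1+\varepsilon$ leaves at least $(1-\varepsilon)h/2$ of that flow in expectation. The small coflows cannot wait long, so the remainder drains at a rate of only about $\varepsilon$.

One such mistake costs a factor $O(1/\varepsilon)$. To cause more damage, an adversary must repeat it on enough ports to outpace the drain. It must also avoid freeing both ports of an earlier leftover flow. These requirements lead to the following definition.

### C. Ordered Ruzsa–Szemerédi graphs

**Definition 1** (bipartite form of [15]). For $0<\gamma\le1$, $\mathrm{ORS}(n,\gamma)$ is the largest $R$ for which $K_{n,n}$ has matchings $F_1,\dots,F_R$, each of size at least $\gamma n$, such that for $i<j$ no edge of $F_i$ has both endpoints in $V(F_j)$.

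The function is nonincreasing in $\gamma$. It also satisfies

$$1\le \mathrm{ORS}(n,\gamma)\le n/\gamma,\qquad \mathrm{ORS}(m,\gamma)\le \mathrm{ORS}(n,\gamma/2)\quad\text{for } m\le n. \tag{1}$$

The upper bound $n/\gamma$ holds because the matchings are edge-disjoint. The last inequality follows by taking $\lfloor n/m\rfloor$ disjoint copies. Define

$$\beta(\gamma)=\limsup_{n\to\infty}\frac{\log \mathrm{ORS}(n,\gamma)}{\log n},\qquad \beta=\lim_{\gamma\to0}\beta(\gamma)\in[0,1].$$

By [17, Lemma 2.1], an ordered graph on $n$ vertices with $R$ matchings of size $m$ yields a graph on $n^k$ vertices with $R^{k-1}/k$ induced matchings of size $m^k$. Passing to bipartite double covers shows that bipartiteness does not affect the exponent. Hence $\beta$ is also the exponent of ordinary Ruzsa–Szemerédi graphs with linear-size matchings.

Two published constructions will be used.

- **(F1)** [14] For every fixed $\gamma<1/2$ and infinitely many $n$, $\mathrm{ORS}(n,\gamma)\ge n^{\Omega(1/\log\log n)}$.
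- **(F2)** [12] There is a constant $C_0$ such that $\mathrm{ORS}(n,e^{-C_0\sqrt{\log n}})\ge\lfloor n/3\rfloor$ for all large $n$.

## IV. Online scheduling under slowdown constraints

### A. Lower bound

**Theorem 1.** Let $0<\gamma\le1$, $\varepsilon\ge0$, $M\ge3n$ and $\Delta\ge13n/\gamma^2$. Put $\eta=1+9\varepsilon-12\varepsilon/\gamma$. Then

$$\rho(M,\Delta,1+\varepsilon)\ \ge\ \frac{\eta}{4}\,\mathrm{ORS}(n,\gamma).$$

This holds already for plain slowdown and single-flow coflows of two sizes. In particular, the ratio is at least $\mathrm{ORS}(n,\gamma)/8$ when $\varepsilon\le\gamma/24$.

*Proof.* Assume $\eta>0$. Take matchings $F_1,\dots,F_R$ as in Definition 1 with $R=\mathrm{ORS}(n,\gamma)$, trimmed to $m=\lceil\gamma n\rceil$ edges each. Let $h=\lfloor\Delta\rfloor$. By (1), $h\ge12R/\gamma$.

*The instance.* Create an ingress $a$ for each left vertex $a$, and two egress ports $(b,0),(b,1)$ for each right vertex $b$. Give each of these $3n$ ports a private partner on the opposite side. This uses $3n$ ports per side.

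There are $R$ consecutive rounds, each made of two halves of length $h$. A port is *jammed* in a half if, at each of the $h$ integer times of that half, a unit-volume coflow is released between the port and its partner. Let $z_1,\dots,z_R$ be independent uniform bits. Round $i$ is as follows.

- At its start, for each $(a,b)\in F_i$, two coflows of volume $h$ are released, from $a$ to $(b,0)$ and from $a$ to $(b,1)$. The one bound for $(b,z_i)$ is called *critical*.
- The ports that represent vertices outside $V(F_i)$ are jammed in both halves.
- The ports $(b,z_i)$ with $b\in V(F_i)$ are jammed in the second half.

Offline, serve every unit coflow on release, the critical flows in the first half of their round, and the other large flows in the second half. Hence $E^*\le2$.

*The online scheduler.* Let $S$ be its maximum slowdown. Let $X$ be the total service that critical flows receive in the first halves of their own rounds. Its decisions in the first half of round $i$ are independent of $z_i$, and the two flows of an edge share their ingress. Therefore

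$$\mathbb E X\le(1+\varepsilon)mhR/2.$$

After that first half, and until time $2hR$, a critical flow always has a jammed port. In its own round this holds by construction, and in later rounds by Definition 1.

Each round has $J=6(n-m)+m=6n-5m$ jammed pairs (port, half). In each such pair, at least $h-S$ unit coflows are released and completed within the half. So critical flows receive at most $\varepsilon h+S$ service through that port in that half.

Every critical flow finishes within $Sh$ of its release. Thus the critical flows of at least $R-S/2$ rounds finish by time $2hR$, and

$$mh(R-S/2)\ \le\ X+JR(\varepsilon h+S).$$

Taking expectations gives

$$hR\Big(\frac{(1-\varepsilon)m}{2}-J\varepsilon\Big)\ \le\ \Big(\frac{mh}{2}+JR\Big)\,\mathbb E S .$$

The bracket on the left equals $\frac m2(1+9\varepsilon-12\varepsilon n/m)$, which is at least $\eta m/2$. On the right, $JR\le6nR\le mh/2$. Hence $\mathbb ES\ge\eta R/2$. Some fixed choice of the bits attains this bound, and $E^*\le2$ completes the proof. ∎

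### B. The matching exponent

The next theorem is proved in Sec. V.

**Theorem 2.** There is an absolute constant $c$ with the following property. Let $M\ge1$, $\Delta\ge1$, $0<\varepsilon\le1$, and let $K\ge1$ be an integer. Put $\gamma=(\varepsilon/2K)^c$. Then a deterministic online scheduler with speed $1+\varepsilon$ has competitive ratio at most

$$\gamma^{-1}\,\Delta^{1/K}\,\log^2(2M\Delta)\,\mathrm{ORS}(M,\gamma).$$

This holds for arbitrary coflows and weights $\phi_j$ with $d_j\in[1,\Delta]$. The scheduler does not know $E^*$.

**Corollary 1.** Fix $D>1$ and let

$$\lambda(\varepsilon)=\limsup_{M\to\infty}\frac{\log\rho(M,M^D,1+\varepsilon)}{\log M}.$$

For $0<\varepsilon\le1/24$,

$$\beta(24\varepsilon)\le\lambda(\varepsilon)\le\beta .$$

Consequently $\lambda(\varepsilon)\to\beta$ as $\varepsilon\to0$. In this range of time scales, ratio $M^{o(1)}$ is attainable at every fixed speed above $1$ if and only if $\beta=0$.

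*Proof.* For the lower bound, apply Thm. 1 with $M=3n$ and $\gamma=24\varepsilon$. The condition on $\Delta$ holds for large $n$. For the upper bound, Thm. 2 gives $\lambda(\varepsilon)\le D/K+\beta$ for every fixed $K$. ∎

**Corollary 2.**

i. For every fixed $0\le\varepsilon<1/15$ and infinitely many $M$, $\rho(M,M^2,1+\varepsilon)\ge M^{\Omega(1/\log\log M)}$.

ii. For $0<\varepsilon\le1$, $\rho(M,\Delta,1+\varepsilon)\le M\cdot\mathrm{poly}(\log(2M\Delta),1/\varepsilon)$.

iii. There is a constant $C$ such that, if $\varepsilon=M^{-o(1)}$ and $\varepsilon\le e^{-C\sqrt{\log M}}$, then $\rho(M,M^2,1+\varepsilon)=M^{1+o(1)}$.

*Proof.* i. At $\gamma=1/2$, the coefficient in Thm. 1 is $\eta=1-15\varepsilon>0$. It stays positive for some $\gamma<1/2$, and (F1) applies.

ii. Take $K=\lceil\log(2\Delta)\rceil$ in Thm. 2 and use (1).

iii. The upper bound is part ii. For the lower bound, take $n=\lfloor M/3\rfloor$ and $\gamma=e^{-C_0\sqrt{\log n}}$. For large $C$ and $M$ we have $\varepsilon\le\gamma/24$ and $M^2\ge13n/\gamma^2$. Then Thm. 1 and (F2) give ratio $\Omega(M)$. ∎

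## V. Algorithmic solution

The scheduler is first described for a given feasible target $E$, at speed $1+2\varepsilon$ with $0<\varepsilon\le1$. The capacity of each port is split into a *main lane* of speed $1+\varepsilon$ and a *recovery lane* of speed $\varepsilon$.

*Parameters.* Set

$$\delta=\frac{\varepsilon}{10K},\qquad \kappa=\frac{\delta^4}{8},\qquad \gamma=2^{-62}\kappa^{17},\qquad R_0=\frac{\mathrm{ORS}(M,\gamma)}{\gamma},\qquad Q=\Big\lceil\frac{\ln(2M)}{\delta}\Big\rceil .$$

Let $T$ be the least positive integer with

$$\delta T\ \ge\ 4R_0\log(16T\Delta/\varepsilon). \tag{2}$$

*Classes and batches.* Put $L_k=E\Delta^{k/K}$ for $k=1,\dots,K$. The class of coflow $j$ is the least $k$ with $Ed_j\le L_k$. It satisfies $L_k\le\Delta^{1/K}Ed_j$.

For $i\ge0$, batch $i$ of class $k$ consists of the flows of the class-$k$ coflows released in $[iL_k,(i+1)L_k)$. Its *window* is $I=[iL_k,(i+2)L_k)$.

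For the analysis, fix a unit-speed schedule $x^*$ that meets the target $E$. It serves each batch inside its window. In particular, a batch places volume at most $|I|$ on each port.

Within a class, the batches are grouped into *epochs* of $T$ consecutive batches. The epochs are grouped into *frames* of $Q$ consecutive epochs.

*The main lane.* A batch is admitted at the end of its window, when each of its flows receives a weight $y_f>0$. A flow is *active* from its admission until it finishes or is evicted.

The main lane serves a maximum-weight matching of the active flows at rate $1+\varepsilon$. Duality for bipartite matching provides prices $\alpha_\ell(t)\ge0$ such that

$$\alpha_f(t)\ge y_f\ \text{ for every active } f,\qquad P(t):=\sum_{\ell}\alpha_\ell(t)=\text{weight of the matching}. \tag{3}$$

The matching and the prices are recomputed only when the active set changes. They are therefore piecewise constant, and are taken right-continuous.

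**Algorithm 1. Pseudocode of Hindsight**

Each class $k$ keeps its own vector $w\in\mathbb R^{\mathcal L}$. At time $(i+2)L_k$ it processes batch $i$, with window $I$, as follows.

1. If the batch opens a frame, set $w_\ell\leftarrow1$ for all $\ell$.
2. Set $\mu\leftarrow w/\sum_\ell w_\ell$ and $\pi\leftarrow1+\frac1{|I|}\int_IP(t)\,dt$.
3. Among the unit-speed schedules of this batch alone inside $I$, ignoring release times, find one, $x$, that minimizes $\sum_f\int_Ix_f(t)\alpha_f(t)\,dt$.
4. Admit each flow $f$ of the batch with weight
$$y_f=\frac1{v_f}\int_Ix_f(t)\alpha_f(t)\,dt+\delta\pi\mu_f. \tag{4}$$
5. If the batch closes an epoch, evict all active flows of class $k$. Let $u_\ell$ be their remaining volume on port $\ell$, divided by $2TL_k$. Set $w_\ell\leftarrow w_\ell(1+u_\ell)$.
6. If the batch closes a frame, send the flows evicted during the frame to the recovery lane. Serve each at the constant rate that finishes it in time $QTL_k$.

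Step 3 is a linear program over the intervals on which the recorded prices are constant. It is feasible because $x^*$ provides a solution. The schedule $x$ is taken piecewise constant. It concerns the past and is used only to set weights.

### A. Bounded prices

Rule (4) makes new weights exceed old prices, so prices could in principle grow forever. The extra speed prevents this.

**Lemma 1.** Every batch has $1\le\pi\le8T\Delta/\varepsilon$.

*Proof.* Consider a batch $\mathcal B$ with window $I$. Its volume on each port is at most $|I|$, so $\sum_{f\in\mathcal B}v_f\mu_f\le|I|$. By (4) and the optimality of $x$,

$$\sum_{f\in\mathcal B}y_fv_f\ \le\ \int_I\Big(\sum_{f\in\mathcal B}x^*_f(s)\alpha_f(s)+\delta\big(1+P(s)\big)\Big)ds. \tag{5}$$

Let $H=(T+1)L_K$ and $\omega(s)=(1+\varepsilon/4)^{s/H}$. The main lane serves a flow no later than $H$ after the start of its window. So the value of $\omega$ at a service time is at most $1+\varepsilon/4$ times its value at any point of that window.

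Fix a time $t$. By (3), the main lane serves weighted volume at rate $(1+\varepsilon)P(s)$. All flows served before $t$ belong to batches whose windows lie in $[0,t]$. Sum (5) over these batches. Each time lies in at most $2K$ windows, and $\sum_fx_f^*(s)\alpha_f(s)\le P(s)$ because $x^*$ has unit speed. Therefore

$$(1+\varepsilon)\int_0^t\omega P\ \le\ \Big(1+\frac\varepsilon4\Big)\int_0^t\omega\,\big(P+2K\delta(1+P)\big).$$

Since $2K\delta\le\varepsilon/4$ and $\varepsilon\le1$, this gives $\frac{7\varepsilon}{16}\int_0^t\omega P\le\frac{5\varepsilon}{16}\int_0^t\omega$. Hence

$$\int_0^t\omega P\ \le\ \int_0^t\omega\ \le\ \frac{H\,\omega(t)}{\ln(1+\varepsilon/4)}\ \le\ \frac{5H}{\varepsilon}\,\omega(t).$$

On a window $I$ ending at $t$, we have $\omega\ge\frac45\omega(t)$. Thus $\int_IP\le25H/(4\varepsilon)$. Finally, $H/|I|\le T\Delta$, so $\pi\le1+25T\Delta/(4\varepsilon)\le8T\Delta/\varepsilon$. ∎

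### B. Evictions

The next lemma is a weighted form of Definition 1. It bounds the length of a sequence of price vectors, each of which covers all earlier matchings but falls short on its own. The proof is in the Appendix.

**Lemma 2.** Let $0<\kappa\le1$ and $\gamma=2^{-62}\kappa^{17}$. Let $\alpha^1,\dots,\alpha^R$ be nonnegative vectors on $\mathcal L$, each with sum at most $1$. Let $F_1,\dots,F_R$ be matchings between ingress and egress ports, where each occurrence of an edge $e$ has a weight $y_e>0$. Suppose that

(a) $\alpha^j_e\ge y_e$ whenever $e\in F_i$ and $i<j$;

(b) $\sum_{e\in F_i}(y_e-\alpha^i_e)\ge\kappa$ for every $i$.

Then $R\le \mathrm{ORS}(M,\gamma)/\gamma$.

The vector $\mu$ is the same for all batches of an epoch. The evicted volume is small when measured by this vector.

**Lemma 3.** In every epoch, $u_\ell\in[0,1]$ for all $\ell$, and $\sum_\ell\mu_\ell u_\ell\le2\delta$.

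*Proof.* Each of the $T$ batches places at most $2L_k$ on a port, so $u_\ell\le1$.

For a batch with window $I$, let $U$ be the set of its flows that are eventually evicted. Call the batch *bad* if $\sum_{f\in U}v_f\mu_f>\delta|I|$. A bad batch contributes at most $1/T$ to $\sum_\ell\mu_\ell u_\ell$, and any other batch at most $\delta/T$. It therefore suffices to show that at most $\delta T$ batches are bad.

*A matching from each bad batch.* With $x$ from step 3, define

$$G(t)=\sum_{f\in U}x_f(t)\big(y_f-\alpha_f(t)\big),\qquad t\in I.$$

By (4), $\int_IG=\delta\pi\sum_{f\in U}v_f\mu_f\ge\delta^2\pi|I|$. The average of $P$ over $I$ is less than $\pi$. So some $t\in I$ has $G(t)\ge\frac{\delta^2}{2}(\pi+P(t))$.

The vector $(x_f(t))_{f\in U}$ is a fractional matching in a bipartite multigraph, and hence a convex combination of matchings. Thus some matching $F\subseteq U$ satisfies

$$\sum_{f\in F}\big(y_f-\alpha_f(t)\big)\ \ge\ \frac{\delta^2}{2}\big(\pi+P(t)\big). \tag{6}$$

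*Grouping.* Group the bad batches by the parity of their index and by $\lfloor\log\pi\rfloor$. By Lemma 1 there are at most $2\log(16T\Delta/\varepsilon)$ groups.

Fix a group, with $\pi\in[\Pi,2\Pi)$. Number its batches $1,\dots,R+1$ in time order, and let $t_i,F_i$ be given by (6). Because the original indices have equal parity, the windows of the group are disjoint. All of them end no later than the eviction time of the epoch. Hence the flows of $F_i$ are active throughout the window of every later batch of the group. By (3),

$$\alpha_f(t_j)\ge y_f\qquad\text{for } f\in F_i,\ i<j .$$

The window of batch $R+1$ contains a time at which $P<2\Pi$. Applying (3) at that time gives $\sum_{f\in F_i}y_f\le2\Pi$ for every $i\le R$. Together with (6), this yields $P(t_i)\le4\Pi/\delta^2$ for $i\le R$.

Divide the vectors $\alpha(t_1),\dots,\alpha(t_R)$ and the weights by $4\Pi/\delta^2$. Each vector now has sum at most $1$, and the left side of (6) is at least $\delta^4/8=\kappa$. Lemma 2 gives $R\le R_0$, so the group has at most $2R_0$ batches. By (2), the number of bad batches is at most $\delta T$. ∎

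### C. Correctness

**Lemma 4.** If $E$ is feasible, Alg. 1 uses speed at most $1+2\varepsilon$, and every coflow has slowdown at most $3QT\Delta^{1/K}E$.

*Proof.* Consider a frame of class $k$. Each epoch multiplies $\sum_\ell w_\ell$ by $1+\sum_\ell\mu_\ell u_\ell$, which is at most $e^{2\delta}$ by Lemma 3. Also $1+u\ge2^u$ for $u\in[0,1]$. Summing over the $Q$ epochs of the frame, every port $\ell$ therefore satisfies

$$\sum_{\text{epochs}}u_\ell\ \le\ \frac{\ln(2M)+2\delta Q}{\ln2}\ \le\ 5\delta Q .$$

So the volume evicted on one port during the frame is at most $10\delta QTL_k$. Step 6 serves it at total rate at most $10\delta$. The recovery periods of different frames of one class are disjoint. The $K$ classes together thus need recovery speed at most $10K\delta=\varepsilon$.

The recovery period of a frame ends $(2QT+1)L_k$ after the start of its first window. By then all flows of the frame are finished. The claim follows from $L_k\le\Delta^{1/K}Ed_j$. ∎

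### D. Competitive ratio

A doubling argument, given in the Appendix, removes the need for a target.

**Lemma 5.** Let $A\ge1$ and $0<\varepsilon\le1$. Suppose that a deterministic online scheduler with speed $B$ guarantees slowdown at most $AE$ whenever it is given a feasible $E$. Then a deterministic online scheduler with speed $B+\varepsilon$ has competitive ratio at most $18A/\varepsilon$.

*Proof of Thm. 2.* By (1), $R_0\le M/\gamma^2$, so (2) gives $T=O\big(\delta^{-1}R_0\log(2M\Delta/\gamma)\big)$. Lemmas 4 and 5 yield a scheduler with speed $1+3\varepsilon$ and ratio

$$O\Big(\frac{\Delta^{1/K}\,\log(2M)\,\log(2M\Delta/\gamma)}{\varepsilon\,\delta^2\,\gamma}\ \mathrm{ORS}(M,\gamma)\Big),\qquad \gamma=2^{-113}\delta^{68}.$$

Replace $\varepsilon$ by $\varepsilon/3$. Since $\varepsilon/2K\le1/2$, the constants and the factors depending only on $\varepsilon$ and $K$ are bounded by $(2K/\varepsilon)^c$ for a large absolute constant $c$. For large $c$ we also have $(\varepsilon/2K)^c\le\gamma$. Monotonicity of $\mathrm{ORS}$ in its second argument gives the stated bound. ∎

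Any upper bound on $\mathrm{ORS}(M,\gamma)$, such as $M/\gamma$, may be used to set $R_0$. That bound then appears in the ratio.

### E. $\sigma$-order schedulers above speed 2

For comparison, the dependence on $M$ and $\Delta$ disappears above speed $2$, as it does for the flow-time objective of [9]. A priority order with the greedy rate allocation used in [1], [3] suffices. This allocation scans the unfinished released flows in priority order, and gives a flow the full port speed if both its ports are still unused.

**Theorem 3.** Let $0<\varepsilon\le1$ and $\Lambda=4/\varepsilon$. Order the coflows by increasing $\lceil\log_\Lambda d_j\rceil$, and break ties by latest release first. At speed $2+\varepsilon$, greedy rate allocation has competitive ratio at most $20/\varepsilon^2$.

The proof is in the Appendix.

## VI. Conclusions and discussion

Offline, the feasibility of a slowdown target is a linear program. Online and near unit speed, the achievable guarantee depends on how dense Ruzsa–Szemerédi graphs can be. For time scales in a range $M^D$ with $D>1$, the two problems have the same limiting exponent. In particular, $M^{o(1)}$-competitive schedulers at all fixed speeds above $1$ would prove $\beta=0$, whatever their running time. They would thereby show that the dynamic matching algorithm of [16] has subpolynomial update time for every fixed accuracy.

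The slowdown guarantee can be combined with a CCT guarantee, in the spirit of [1]. On one more lane of speed $\varepsilon$, replay any unit-speed online scheduler $1/\varepsilon$ times more slowly. Every coflow then also finishes by $1/\varepsilon$ times its completion time under that scheduler.

The constants in Thm. 2 are far too large for deployment, and no numerical evaluation is claimed. For slowdown, the results place the threshold speed for a ratio independent of $M$ and $\Delta$ between $16/15$ and $2$, without determining it. They also leave open whether the dependence on $\Delta$ in Thm. 2 can be removed.

## Appendix

### Proof of Lemma 2

Put

$$\zeta=2^{-15}\kappa^4,\qquad q=\Big\lfloor\frac{16}{\kappa^2\zeta}\Big\rfloor+1,\qquad \gamma_0=\frac{\kappa\zeta}{128q^2}.$$

Since $q\le17/(\kappa^2\zeta)$, we have $\zeta\ge\gamma_0\ge2\gamma$. It suffices to prove

$$\gamma_0R\le \mathrm{ORS}(M,\gamma_0/2)\qquad\text{for even } R\ge1/\zeta. \tag{7}$$

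Indeed, after dropping the last index if necessary, (7) gives

$$R\le1+\max\{1/\zeta,\ \mathrm{ORS}(M,\gamma)/(2\gamma)\}\le \mathrm{ORS}(M,\gamma)/\gamma .$$

Let $\nu=\frac1R\sum_i\alpha^i$, so that $\sum_\ell\nu_\ell\le1$. For a port with $\nu_\ell>0$, define its *level* at index $i$ as

$$\Big\lfloor \frac{16\,\alpha^i_\ell}{\kappa^2\nu_\ell}\Big\rfloor .$$

Only the matchings $F_i$ with $i\le R/2$ are used below.

*Step 1: cleaning.* By (a) with $j=R$, the total weight of $F_i$ is at most $1$. Delete its edges with $y_e-\alpha^i_e<\kappa y_e/2$. They contribute at most $\kappa/2$ to the sum in (b), so the remaining edges have weight at least $\kappa/2$.

Next delete the edges with $\nu_e>4y_e/\kappa$. Because $F_i$ is a matching, their weight is at most $\kappa/4$.

Over all $i\le R/2$, the remaining edges have total weight at least $\kappa R/8$. Each remaining $e\in F_i$ satisfies

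$$\alpha^i_e\le(1-\kappa/2)\,y_e,\qquad y_e/2\le\nu_e\le4y_e/\kappa . \tag{8}$$

The lower bound on $\nu_e$ follows from (a), applied to the at least $R/2$ later indices.

*Step 2: removing lopsided edges.* Call a remaining edge $e\in F_i$ *lopsided* if one of its ports, $b$, has $\nu_b<\zeta y_e$. Call the other port, $a$, its *center*. By (8), $y_e\le4\nu_a$. Hence $\alpha_a^i\le4\nu_a$, and the level of $a$ at index $i$ takes one of at most $65/\kappa^2$ values.

By Markov's inequality, at most $4\zeta R/\kappa$ indices $j$ have $\alpha^j_b>\kappa y_e/4$. For every other $j>i$, conditions (a) and (8) give

$$\alpha^j_a\ \ge\ (1-\kappa/4)\,y_e\ \ge\ \alpha^i_a+\kappa y_e/4\ \ge\ \alpha^i_a+\kappa^2\nu_a/16 .$$

At these indices, the level of $a$ is strictly higher than at $i$.

Now fix a center $a$ and a level, and apply this observation to the earliest lopsided edge with that center and level. It shows that there are at most $1+4\zeta R/\kappa\le5\zeta R/\kappa$ such edges. Each has weight at most $4\nu_a$. The lopsided edges therefore have total weight at most

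$$\sum_a4\nu_a\cdot\frac{65}{\kappa^2}\cdot\frac{5\zeta R}{\kappa}\ \le\ \frac{1300\,\zeta R}{\kappa^3}\ \le\ \frac{\kappa R}{16}.$$

Delete them. Weight at least $\kappa R/16$ remains. Each port $\ell$ of a remaining edge $e\in F_i$ has $\nu_\ell\ge\zeta y_e\ge\zeta\alpha^i_\ell$, so its level at index $i$ lies in $\{0,\dots,q-1\}$.

*Step 3: fixing the levels.* Give each port an independent uniform label in $\{0,\dots,q-1\}$. Keep a remaining edge $e\in F_i$ if, at index $i$, the levels of both its ports equal their labels. Some labeling keeps weight at least $\kappa R/(16q^2)$. Fix such a labeling.

The kept edges have the ordering property of Definition 1. Suppose instead that both ports of a kept edge $e\in F_i$ are covered by kept edges of $F_j$, with $j>i$. Then each of the two ports has the same level at $i$ and at $j$. By (8),

$$\alpha^j_e\ <\ \alpha^i_e+\kappa^2\nu_e/16\ \le\ (1-\kappa/2)\,y_e+\kappa y_e/4\ <\ y_e,$$

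which contradicts (a).

*Step 4: fixing the magnitude.* For each integer power of two $Y$, let $X_Y=\{\ell:\nu_\ell\ge\zeta Y\}$. Let $m_Y$ be the number of kept edges with $y_e\in[Y,2Y)$. These edges have both ports in $X_Y$. Summing a geometric series for each port gives $\sum_YY|X_Y|\le2/\zeta$.

Some nonempty $X_Y$ satisfies $m_Y\ge2\gamma_0R|X_Y|$. Otherwise, the kept weight would be at most

$$\sum_Y2Ym_Y\ <\ \frac{8\gamma_0R}{\zeta}=\frac{\kappa R}{16q^2},$$

contrary to Step 3.

Each index contributes at most $|X_Y|$ of these $m_Y$ edges. So at least $\gamma_0R$ indices contribute at least $\gamma_0|X_Y|$ edges each. The resulting matchings use at most $m=\min\{|X_Y|,M\}$ vertices per side, and have size at least $\gamma_0m$. By Step 3 and (1),

$$\gamma_0R\le \mathrm{ORS}(m,\gamma_0)\le \mathrm{ORS}(M,\gamma_0/2).$$

This proves (7). ∎

### Proof of Lemma 5

From the first release on, let $E(t)$ be the least integer power of two that is feasible for the coflows released by time $t$. Feasibility is decided by a linear program over the intervals between consecutive release times and deadlines. The value $E(t)$ is nondecreasing and at most $2E^*$.

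A *phase* is a maximal interval on which $E(t)$ is constant. In each phase, run a fresh copy of the given scheduler, with the current target, on the coflows released in that phase. When the phase ends, move its unfinished coflows to an extra lane of speed $\varepsilon$. That lane uses greedy rate allocation in order of increasing $d_j$.

Consider a phase with target $E'$ that ends at time $t$. Until $t$, the copy behaves as it would on the instance consisting only of the coflows of this phase. So coflow $j$ spends at most $AE'd_j\le2AE^*d_j$ time in the copy.

For any $d>0$, the coflows moved at time $t$ with $d_j\le d$ were therefore released in $[t-AE'd,\,t]$. Since $E'$ is feasible for them, their volume on any port is at most $(A+1)E'd$. The targets of all phases sum to at most $4E^*$. Hence the coflows with $d_j\le d$ that ever enter the extra lane place at most $4(A+1)E^*d$ on each port.

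While a flow of coflow $j$ is unfinished in the extra lane, one of its two ports serves a coflow of time scale at most $d_j$ at rate $\varepsilon$. The flow thus finishes within $8(A+1)E^*d_j/\varepsilon$ of being moved. The slowdown of coflow $j$ is at most

$$2AE^*+8(A+1)E^*/\varepsilon\ \le\ 18AE^*/\varepsilon. \qquad ∎$$

### Proof of Thm. 3

Let $E$ be feasible and put $A=5/\varepsilon$. Call $k=\lceil\log_\Lambda d_j\rceil$ the rank of coflow $j$. We show by induction on $k$ that every coflow of rank $k$ finishes within $W_k=AE\Lambda^k$ of its release.

Suppose that a flow $f$ of such a coflow $j$ is unfinished at time $r_j+W_k$. Throughout $[r_j,r_j+W_k)$, one of the ports of $f$ serves, at rate $2+\varepsilon$, a flow whose priority is at least that of $f$.

If such a flow has rank $k$, it was released no earlier than $r_j$, by the tie-breaking rule. If it has lower rank, it was released no earlier than $r_j-W_k/\Lambda$, by induction. A unit-speed schedule that meets the target $E$ serves all these flows within an interval of length $W_k+W_k/\Lambda+E\Lambda^k$. Adding over the two ports of $f$ gives

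$$(2+\varepsilon)W_k\ \le\ 2W_k\Big(1+\frac1\Lambda+\frac1A\Big)=\Big(2+\frac{9\varepsilon}{10}\Big)W_k,$$

a contradiction.

Since $\Lambda^k<\Lambda d_j$, every slowdown is at most $A\Lambda E=20E/\varepsilon^2$. Letting $E$ decrease to $E^*$ completes the proof. ∎
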